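# Comparing Effect Sizes of Conditional Independence Tests in DAG Models: A Complete Calculus against One Pairwise Test, and Universality against Several

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect size of a conditional independence test, measured by conditional mutual information, can be increased by changing the tested variables or the conditioning set. We ask when a directed acyclic graph guarantees that such a change does not lower the effect size. Vertices may carry arbitrary random vectors and may be unobserved. First, we compare an arbitrary test between sets of vertices with one test between two vertices. We show that the guarantee holds if and only if it follows from three instances of the chain rule, that this can be decided in polynomial time, and that otherwise the second effect size can vanish while the first is arbitrarily large. Second, we compare one pairwise test with the best of several, as is natural for pairwise testing of random vectors. This problem is universal: the validity of every linear information inequality with integer coefficients reduces to one such comparison.

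## 1 INTRODUCTION

Suppose that we want to test $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ for random vectors $\mathbf X,\mathbf Y,\mathbf Z$. Hochsprung et al. [2023] combine tests of the hypotheses $X_i\perp\!\!\!\perp Y_j\mid\mathbf Z,\mathbf S_{ij}$, where $\mathbf S_{ij}$ consists of further components. By their Proposition 1, conditioning on variables that are jointly independent of $X_i$ given $\mathbf Z$ cannot lower the conditional mutual information. Their algorithm uses part of the sample to select tests with large effect sizes.

This raises two questions. Given qualitative knowledge in the form of a graph, what are *all* the ways to replace a test by a pairwise test without losing effect size? And when is the best of several pairwise tests guaranteed to be at least as good as a given test?

We answer the first question completely and show that the second is of a different nature.

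- **One pairwise test** (Theorem 1). For vertex sets $A,B,S,T$ and vertices $x,y$, we characterize when $I(A;B\mid S)\le I(x;y\mid T)$ holds in every distribution that is Markov to a given directed acyclic graph (DAG). The criterion is decidable in polynomial time. It also determines every independence that follows from the DAG and one additional pairwise independence.
- **Several pairwise tests** (Theorem 2). A family of pairwise tests can dominate a test that none of its members dominates. Deciding when this happens is at least as hard as deciding the validity of arbitrary linear information inequalities.

**Related work.** Chaudhuri and Richardson [2003] and Chaudhuri [2014] give sufficient conditions for ordering partial correlations of scalar Gaussian variables, with a completeness result for trees. Gerhardus and Runge [2020] enlarge conditioning sets to raise effect sizes in causal discovery. Henckel et al. [2022] compare adjustment sets by asymptotic variance.

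Drton et al. [2024] study the consequences of one additional pairwise independence in a scalar Gaussian DAG model. They give an algebraic sufficient condition, characterize when the model splits into DAG models, and solve a special case of the approximate problem. Theorem 1 settles the nonparametric counterpart in both its exact and its approximate form. Kenig [2023] shows that d-separations hold approximately, with constant one, when the defining independencies of the DAG do. Her conclusions are d-separations, whereas ours go beyond them. With arbitrarily many premises, exact implication is undecidable for discrete variables [Li, 2023].

Section 2 fixes the setting, and Sections 3 and 4 state the results. The appendices contain the full proofs.

## 2 PRELIMINARIES

### 2.1 MODELS

Let $G=(V,E)$ be a DAG. Each vertex carries a random vector of arbitrary finite dimension, which may be discrete, continuous or mixed. We identify the vertex with this vector. A distribution is *Markov* if every vertex is a measurable function of its parents and its own independent noise. Latent variables are vertices that occur in no test.

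We write $\perp$ for d-separation and $\perp\!\!\!\perp$ for independence. Juxtaposition denotes union, and $W-v$ means $W\setminus\{v\}$. The set $\mathrm{An}(W)$ of ancestors includes $W$. A *sink* is a vertex without children. Information is measured in bits.

### 2.2 TESTS AND EFFECT SIZES

A *test* is a triple $\sigma=(A,B\mid S)$ of disjoint vertex sets. It is *pairwise* if $A$ and $B$ are single vertices, and *trivial* if $A\perp B\mid S$. Its *effect size* is $I(\sigma)=I(A;B\mid S)\in[0,\infty]$. We say that $\sigma$ *holds* if $I(\sigma)=0$, and that it *fails* otherwise.

A test $\tau$ *dominates* $\sigma$ if $I(\sigma)\le I(\tau)$ in every Markov distribution. It *implies* $\sigma$ if $\sigma$ holds in every Markov distribution in which $\tau$ holds.

## 3 COMPARISON WITH ONE PAIRWISE TEST

### 3.1 A COMPLETE CALCULUS

Besides exchanging the two sides of a test, we allow three moves:

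- **(R1)** $(A,B\mid S)\to(AW,B\mid S\setminus W)$ for any $W$ disjoint from $B$;
- **(R2)** $(AW,B\mid S)\to(A,B\mid SW)$ if $W\perp B\mid S$;
- **(R3)** $(AW,B\mid S)\to(A,B\mid S)$ if $W\perp B\mid SA$.

In (R2) and (R3), $A$ and $W$ are disjoint. By the chain rule, (R1) cannot lower the effect size, and the other two moves preserve it.

Write $\sigma\preceq\tau$ if $\sigma$ is trivial or finitely many moves lead from $\sigma$ to $\tau$. No move turns a nontrivial test into a trivial one, so $\preceq$ is transitive. Combining (R1) and (R2) gives the principle of Hochsprung et al. [2023]:
$$(A,B\mid S)\preceq(A,B\mid SW)\quad\text{if } W\perp A\mid S\ \text{ or }\ W\perp B\mid S. \tag{1}$$

**Theorem 1.** *Let $G$ be a DAG, let $\sigma=(A,B\mid S)$ be any test, and let $\tau=(x,y\mid T)$ be a pairwise test. The following are equivalent:*

*(a) $\tau$ dominates $\sigma$;*

*(b) $\tau$ implies $\sigma$;*

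*(c) $\sigma\preceq\tau$.*

*They can be decided in time polynomial in $|V|$. If they are false, there are Markov distributions with $I(\tau)=0$ and $I(\sigma)$ arbitrarily large.*

Thus, allowing the loss of a constant factor does not enlarge the set of safe replacements. Moreover, a pairwise near-violation of faithfulness is never amplified in the independencies that it forces.

*Proof sketch.* The work lies in showing that (b) gives (c). We remove sinks until both tests have the same set of ancestors. Three cases remain, according to how many of $x,y$ are sinks. In each case, explicit counterexamples force enough d-separations for a derivation. See Sections C.1 and C.2.

### 3.2 EXAMPLES

**Example 1.** Let $G$ have the edges $y\to x\leftarrow w$ and $x\to u\leftarrow w$. Then
$$(x,y\mid u)\to(xuw,y\mid\emptyset)\to(xw,y\mid\emptyset)\to(x,y\mid w).$$
This comparison cannot be obtained by adding or deleting one conditioning variable at a time. Indeed, let $y,w$ be independent fair bits, with addition modulo 2. The choice $x=y+w$, $u=w$ shows that $(x,y\mid\emptyset)$ does not dominate $(x,y\mid u)$. The choice $x=y$, $u=x+w$ shows the same for $(x,y\mid uw)$.

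**Example 2.** Theorem 1 needs $\tau$ to be pairwise. Let $y_1,y_2$ be roots with common children $x_1,x_2$. If $\tau=(x_1x_2,y_1y_2\mid\emptyset)$ holds, then all four variables are independent. So $\tau$ implies $\sigma=(x_1y_1,x_2y_2\mid\emptyset)$. However, fair bits with $x_1=x_2=y_1+y_2$ give $I(\sigma)=2$ and $I(\tau)=1$.

We now return to two random vectors. Let $\mathcal D$ be the set of pairs $(X_k,Y_l)$ that are not known to be independent given $\mathbf Z$. Let $G$ have $\mathbf Z$ as a parent of every component. Add a separate latent common parent for each pair in $\mathcal D$, each pair within $\mathbf X$, and each pair within $\mathbf Y$.

**Proposition 1.** *In this graph, let $(X_i,Y_j)\in\mathcal D$ and let $W$ be a set of further components. Then $(X_i,Y_j\mid\mathbf ZW)$ dominates $(X_i,Y_j\mid\mathbf Z)$ if and only if $W\cup\{X_i,Y_j\}$ contains no other pair from $\mathcal D$.*

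Safe conditioning sets can therefore draw on both vectors at once. Finding a largest one is a maximum independent set problem in a bipartite graph, which bipartite matching solves.

## 4 COMPARISON WITH SEVERAL PAIRWISE TESTS

A procedure may select the best of the tests $\tau_1,\dots,\tau_r$, or reject as soon as one of them does. Its natural effect size is then $\max_jI(\tau_j)$. One might expect that such a procedure dominates $\sigma$ only if one of its members does. We show that this is far from true.

Consider an inequality
$$\sum_{t=1}^kH(v_{P_t})\ \ge\ \sum_{t=1}^kH(v_{N_t}), \tag{2}$$
where the sets $P_t,N_t\subseteq\{1,\dots,n\}$ may be empty or repeated. It is *balanced* if every index lies in equally many $P_t$ as $N_t$. It is *valid* if it holds for all finite-valued $v_1,\dots,v_n$. The validity of any linear information inequality with integer coefficients reduces to that of a balanced one (Section A).

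**Theorem 2.** *From a balanced inequality (2), one can construct in time polynomial in $n$ and $k$ a DAG and pairwise tests $\sigma,\tau_1,\dots,\tau_{3k+1}$ with the following properties.*

*(a) If (2) is valid, then $I(\sigma)\le\max_jI(\tau_j)$ in every Markov distribution.*

*(b) If (2) is not valid, then $I(\sigma)>\max_jI(\tau_j)$ in some finite-valued Markov distribution.*

*(c) No single $\tau_j$ dominates $\sigma$.*

*The tested and conditioning vertices can be grouped into two vectors so that every test concerns one component of each, given further components.*

Valid inequalities include non-Shannon ones [Zhang and Yeung, 1998]. For $n\ge4$ they are not generated by any finite list [Matúš, 2007], and no algorithm for recognizing them is known [Abo Khamis et al., 2020]. Any algorithm for comparing pairwise testing procedures would provide one.

*Proof sketch.* The dependence measured by $\sigma$ passes through a series of stations. Each station also carries encrypted messages for other stations. A test at a station gains effect size from the messages carried there. It loses effect size when its conditioning set can decrypt the station's own messages. We arrange the stations in a cycle so that all tests can lose more than they gain exactly when (2) can be violated. See Section C.4.

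## 5 DISCUSSION AND OUTLOOK

Against one pairwise test, the chain rule accounts for every guarantee that a DAG can give. Against several, a complete theory would have to contain that of linear information inequalities.

Our results concern population effect sizes. Finite-sample power also depends on the cost of conditioning. Completeness refers to unrestricted vertex distributions, and narrower classes obey further inequalities. For example, if $x\to m\to y$ and $m\to u$, then $I(x;y\mid u)\le I(x;y)$ for scalar Gaussian variables [Chaudhuri, 2014, Theorem 2], but not in general. We leave open when a single test between two *sets* of vertices dominates another test. Example 2 shows that domination and implication differ in that case.

## A BACKGROUND MATERIAL

The *family* of a vertex consists of the vertex and its parents. The *moral graph* $M(W)$ has vertex set $\mathrm{An}(W)$, and it joins two vertices if both lie in the family of some vertex of $\mathrm{An}(W)$. We use the following facts.

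- **(F1)** $A\perp B\mid S$ if and only if $S$ separates $A$ from $B$ in $M(ABS)$ [Lauritzen et al., 1990]. In particular, separation in $M(V)$ is sufficient.
- **(F2)** Independence and d-separation obey symmetry, decomposition, weak union and contraction. Two sets are d-separated if all pairs of their elements are. Trivial tests hold in every Markov distribution [Pearl, 1988, Lauritzen et al., 1990].
- **(F3)** Every DAG has a *faithful* linear Gaussian model with scalar vertices, in which only the trivial tests hold [Spirtes et al., 2000]. By rescaling, its noise variances may be taken to be one.
- **(F4)** For general random vectors, conditional mutual information obeys the chain rule and vanishes exactly under conditional independence. Mutual information is the increasing limit of its values along refining finite quantizations that generate the Borel sets [Wyner, 1978].
- **(F5)** Put $r_i=\sum_{K\ni i}a_K$. The inequality $\sum_Ka_KH(v_K)\ge0$ is valid if and only if all $r_i\ge0$ and the balanced inequality $\sum_Ka_KH(v_K)\ge\sum_ir_iH(v_i\mid v_{-i})$ is valid [Chan, 2003].

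The *product* of two Markov distributions runs them independently and pairs their values at each vertex, as in Geiger and Pearl [1993]. It is Markov, and effect sizes add. We also use that the mechanism at a sink can be changed without affecting any other vertex.

## B THREE CONSTRUCTIONS

Throughout this section, $\sigma=(A,B\mid S)$ and $\tau=(x,y\mid T)$.

### B.1 MOVING A SINK

The first lemma is an analogue of the weak transitivity of d-separation [Pearl, 1988].

**Lemma 1.** *Suppose that $\tau$ implies $\sigma$ and that $v\in S\setminus T$ is a sink. Then $\tau$ implies $(Av,B\mid S-v)$ or $\tau$ implies $(A,Bv\mid S-v)$.*

*Proof.* Put $S'=S-v$. By contraction, it suffices to show that $\tau$ implies one of $(v,A\mid S')$ and $(v,B\mid S')$. Suppose that $\tau$ holds in $P_1$ and $P_2$, while the first of these tests fails in $P_1$ and the second fails in $P_2$. Then there are Borel sets $F_1,F_2$ such that
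$$g_1=P_1(v_1\in F_1\mid A_1,S_1')\quad\text{and}\quad g_2=P_2(v_2\in F_2\mid B_2,S_2')$$
are not functions of $S_1'$ and $S_2'$ alone.

In the product, replace $v$ by the indicator of $v_J\in F_J$, where $J$ is uniform on $\{1,2\}$ and independent of everything else. Since $v\notin T$, the test $\tau$ still holds, even if $v\in\{x,y\}$. Hence $\sigma$ holds.

Given $S'$, the variables $A_1$ and $B_2$ are independent. Further conditioning on $v=1$ reweights their law by $g_1+g_2$. As $\sigma$ holds, this sum must factorize into a function of $A_1$ times a function of $B_2$. But on a set of values of $S'$ of positive probability, both summands are nonconstant. The $2\times2$ minors $-(g_1-g_1')(g_2-g_2')$ of the sum are then nonzero with positive probability, a contradiction. □

### B.2 CANCELLATION

**Lemma 2.** *Let $\sigma$ be nontrivial. Then $\tau$ does not imply $\sigma$ in either of the following situations.*

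*(i) Some walk from $x$ to $y$ has all its colliders in $\mathrm{An}(T)$ and all its inner non-colliders outside $Txy$. Moreover, it uses an edge $u\to c$ such that $u\in S$ or $c$ is a sink outside $ABS$.*

*(ii) We have $x\in\mathrm{An}(y)\setminus\mathrm{An}(T)$. Moreover, some sink $v\in T\setminus ABS$ satisfies $v\not\perp x\mid T'$ and $v\not\perp y\mid T'x$, where $T'=T-v$.*

*Proof.* In (ii), take a directed path from $x$ to $y$ as the walk. It avoids $T$.

Build a linear Gaussian system with unit noise variances as follows. It has a *base* coordinate $z_v$ at every vertex and a weight for every edge of $G$. It also has an *extra* coordinate for every inner position of the walk, located at the vertex visited there. The extra coordinates join $z_x$ to $z_y$ in a path that is oriented like the walk and has its own weights. The variable at a vertex consists of the coordinates located there, together with copies of all collider coordinates located at its ancestors. This distribution is Markov to $G$.

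Every collider coordinate is part of $T$. Hence $\tau$ holds if and only if $F=\operatorname{Cov}(z_x,z_y\mid T)$ vanishes. Choose $a\in A$ and $b\in B$ with $a\not\perp b\mid S$, and put $D=\operatorname{Cov}(z_a,z_b\mid S)$. Both $F$ and $D$ are continuous rational functions of the weights. Setting the extra weights to zero and using (F3) shows that $D\not\equiv0$.

It suffices to find two weight vectors at which $F$ has opposite signs and which differ only in weights on which $D$ does not depend. A small common perturbation of the other weights then makes $D\ne0$, and the intermediate value theorem gives a point with $F=0\ne D$.

*(i)* Let $t$ be the extra weight of the step $u\to c$. If $c$ is a sink outside $ABS$, then $t$ does not affect $ABS$. If $u\in S$, changing $t$ leaves the coordinate at the tail of this step unchanged and adds multiples of it to other coordinates. That coordinate is part of $S$. In both cases, $D$ does not depend on $t$.

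Set the base weights to zero and the other extra weights to one. Given $T$, the non-collider coordinates of the path have a tridiagonal precision matrix. Its off-diagonal entries have product $\pm t$, with a fixed sign. Thus $F$ is $\pm t$ divided by a positive determinant, and it changes sign with $t$.

*(ii)* Take faithful base weights and multiply those into $v$ by $\lambda\in[0,1]$. Then $D$ does not depend on $\lambda$. Give the last extra edge the weight $t$ and the others the weight one. Then $z_y=z_y^0+t(z_x+e)$, where $z_y^0$ is the value at $t=0$ and $e$ is independent noise. Since $y\notin\mathrm{An}(Tx)$,
$$F=\operatorname{Var}(z_x\mid T)\,\bigl(t+r(\lambda)\bigr),$$
where $r(\lambda)$ is the coefficient of $z_x$ in the regression of $z_y^0$ on $z_x$ and $T$.

By the omitted variable formula, $r(0)-r(1)$ is the product of two coefficients at $\lambda=1$. One is that of $z_v$ in the regression just described. The other is that of $z_x$ in the regression of $z_v$ on $z_x$ and $T'$. Both are nonzero by faithfulness. Choose $t$ strictly between $-r(0)$ and $-r(1)$. □

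### B.3 PARITY CODES

Parity constructions are a classical source of counterexamples for conditional independence. We use the following version.

In the *code on $K\subseteq V$*, every $v\in K$ draws an independent fair bit $n_v$. The *links at* a vertex $c$ are the sums $n_u+n_v$ modulo 2, for $u,v\in K$ in the family of $c$. The variable at $v$ consists of its own bit, if it has one, and all links at vertices of $\mathrm{An}(v)$. This distribution is Markov.

A *form* is a sum of distinct bits, and it is *odd* if it has an odd number of terms. A set *knows* a form if the form is a sum of entries of its variables.

**Lemma 3.** *The code on $K$ has the following properties.*

*(a) If $W\cap K=\emptyset$, every odd form is a fair bit independent of $W$.*

*(b) If $u$ and $v$ are joined in $M(W)$ by a path within $K$, then $n_u+n_v$ is a sum of links at vertices of $\mathrm{An}(W)$.*

*(c) If $u\in W_1$ and $v\in W_2$ are joined in $M(W_1W_2)$ by a path within $K$, possibly of length zero, then some odd form $n_u+(\text{sum of links})$ is known to both $W_1$ and $W_2$.*

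*Proof.* In (a), the entries of $W$ span only even forms. For (b), add the links along the path. For (c), apply (b), add the links at vertices of $\mathrm{An}(W_1)$ to $n_u$, and add the remaining links to $n_v$. □

In particular, $\sigma$ fails if $S\cap K=\emptyset$ and some odd form is known to both $AS$ and $BS$.

## C PROOFS

### C.1 PROOF OF THEOREM 1: THE EQUIVALENCE

The chain rule shows that (c) gives (a), and clearly (a) gives (b). The last assertion of the theorem follows by taking products of a counterexample to (b) with itself.

We derive (c) from (b) by induction on $|V|$. Let $\sigma$ be nontrivial and implied by $\tau$. Deleting a sink does not change the d-separations among the other vertices, so derivations in the smaller graph remain derivations in $G$.

**Step 1: a sink $v$ outside $Txy$.** If $v\notin ABS$, delete it and apply induction. If $v\in S$, move it to $A$ or $B$ by Lemma 1. This is an instance of (R1). By symmetry, we may now assume that $v\in A$.

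No parent of $v$ lies in $B$. Otherwise, let that parent be a fair bit, let $v$ copy it, and let all other vertices be constant. Then $\tau$ holds and $\sigma$ fails.

Put $A'=(A-v)\cup(\mathrm{pa}(v)\setminus S)$. By (R1) and (R3), $\sigma\preceq(A',B\mid S)$. In $G-v$, the test $\tau$ implies $(A',B\mid S)$, because any Markov distribution extends to $G$ by letting $v$ be the tuple of its parents. Apply induction.

**Step 2: a sink $v\in T\setminus ABS$.** Put $T'=T-v$. There are three possibilities.

*First, suppose that $v\perp x\mid T'$ or $v\perp y\mid T'$.* Then $\tau'=(x,y\mid T')\preceq\tau$ by (1). Extending distributions by a constant $v$ shows that $\tau'$ implies $\sigma$ in $G-v$. Apply induction.

*Second, suppose that $v\perp y\mid T'x$, or the same with $x$ and $y$ exchanged.* Then $y$ is not a parent of $v$. Neither is $x$, since otherwise letting $v$ copy $x$ in a faithful model would make $\tau$ hold and $\sigma$ fail.

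Put $W=\mathrm{pa}(v)\setminus T'$. An open path from $y$ to $W$ given $T'x$ would extend to $v$. Hence $Wv\perp y\mid T'x$, and so $W\perp y\mid Tx$. By (1), (R1) and (R3),
$$\tau'=(x,y\mid T'W)\preceq(x,y\mid TW)\preceq(xW,y\mid T)\preceq\tau.$$
Letting $v$ be the tuple of its parents shows that $\tau'$ implies $\sigma$ in $G-v$. Apply induction.

*Third, suppose that none of these four d-separations is true.* We derive a contradiction. By symmetry, let $y\notin\mathrm{An}(x)$. Lemma 2(ii) excludes $x\in\mathrm{An}(y)\setminus\mathrm{An}(T)$.

If $x\in\mathrm{An}(T)$, take a path from $v$ to $y$ that is open given $T'x$. Otherwise $x\notin\mathrm{An}(Ty)$, and we take a path that is open given $T'$, which then avoids $x$. Either way, its colliders lie in $\mathrm{An}(T)$ and its inner non-colliders lie outside $Txy$. The same argument gives such a path from $v$ to $x$. Joining the two paths at $v$ contradicts Lemma 2(i).

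**Step 3: reduced instances.** Suppose that neither step applies. If $x$ or $y$ is a sink, it lies in $ABS$. Otherwise, making it constant in a faithful model would give a counterexample. By Lemma 1, we may assume that it lies in $AB$. Now every sink lies in both $ABS$ and $Txy$, so
$$V=\mathrm{An}(ABS)=\mathrm{An}(Txy).$$
We call such an instance *reduced* and write $M=M(V)$.

**Case 1: neither $x$ nor $y$ is a sink.** Then $V=\mathrm{An}(T)$. We claim:

- **(1a)** Every connected subset of $M-S$ that meets both $A$ and $B$ contains $x$ and $y$ and avoids $T$.
- **(1b)** No $u\in S\setminus T$ is joined both to $x$ in $M-Ty$ and to $y$ in $M-Tx$.

For (1a), use the code on such a subset $K$. By Lemma 3(c), $\sigma$ fails. By Lemma 3(b), $T$ knows all even forms. If $K$ meets $T$, then $T$ determines every variable. If $K$ misses $x$ or $y$, then $T$ determines that variable. Either way $\tau$ would hold.

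As $\sigma$ is nontrivial, such a subset exists, so $x,y\notin S$.

For (1b), suppose that both paths exist. Turn them into a walk in $G$ from $x$ through $u$ to $y$, replacing each edge absent from $G$ by the two edges to a common child. Since $u\notin T$, it has a child $c$. Insert the detour $u\to c\leftarrow u$. The resulting walk contradicts Lemma 2(i).

Now fix a path from $A$ to $B$ in $M-S$. By symmetry, assume that it visits $x$ before $y$. Every path in $M-S$ from $A$ to $y$ contains $x$, since otherwise it could be continued to $B$ without meeting $x$. Likewise, every path from $B$ to $x$ contains $y$. In particular, $y\notin A$ and $x\notin B$. By (1a), the component of $x$ in $M-S$ avoids $T$. Hence (R1), (R3) and (1) give
$$\sigma\preceq(Ax,By\mid S)\preceq(x,By\mid S)\preceq(x,y\mid S)\preceq(x,y\mid ST).$$
Let $U_y$ consist of the vertices of $S\setminus T$ that are joined to $y$ in $M-Tx$, and let $U_x$ be the rest of $S\setminus T$. Then $U_x\perp yU_y\mid Tx$ by definition, and $U_y\perp x\mid Ty$ by (1b). Therefore
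$$(x,y\mid ST)\preceq(xU_x,yU_y\mid T)\preceq(x,yU_y\mid T)\preceq\tau.$$

**Preparation for the other cases.** By symmetry, let $y$ be a sink with $y\in B$. Making $y$ constant in a faithful model shows that
$$A\perp B-y\mid S. \tag{3}$$
If $x$ is also a sink, then $x\in A$. Otherwise (3) and its analogue for $x$ would make $\sigma$ trivial.

Move $B-y$ into $S$ by (R2). The new test is still implied by $\tau$, by weak union. So we may assume that $B=\{y\}$. If $x$ is a sink, we may in the same way assume that $A=\{x\}$. We claim:

- **(N)** No vertex of $AS$ is joined to $y$ by a path in $M(Ty)$ that avoids $Tx$.

Suppose that $K$ is such a path from $y$ to $u\in AS$, and use the code on $K$. Write $n_y+n_u$ as a sum of links. Let $\nu$ be $n_y$ plus those of these links that are at vertices of $\mathrm{An}(y)$. Every other link is known to a sink different from $y$, and hence to $AS$. So both $y$ and $AS$ know the odd form $\nu$.

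Run an independent code on $V\setminus S$. As $\sigma$ is nontrivial, Lemma 3(c) gives an odd form $\zeta$ of this code that is known to both $y$ and $AS$. In the product, replace $y$ by $\nu+\zeta$. By Lemma 3(a), the term $\nu$ makes $y$ independent of $Tx$, so $\tau$ holds. The term $\zeta$ makes $y$ a fair bit independent of $S$. Since $AS$ knows this bit, $\sigma$ fails. This proves (N).

**Case 2: $y$ is a sink and $x$ is not.** Then $V=\mathrm{An}(Ty)$, and all other sinks lie in $T\cap AS$. Let $A_0$ be the part of $A$ in the component of $y$ in $M-S$. We claim:

- **(2a)** $AS\setminus Tx\ \perp\ y\mid Tx$.
- **(2b)** $A_0\cap T=\emptyset$ and $A_0\perp T\setminus S\mid S$.

Statement (2a) follows from (N). For (2b), suppose that $a\in A_0$ and $w\in T\setminus S$ are equal or d-connected given $S$. Use the code on $V\setminus S$. By Lemma 3(c), some form $\zeta=n_a+(\text{sum of links})$ is known to both $aS$ and $w$.

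Since $a\in A_0$, the form $n_y+\zeta$ is a sum of links. Let $\eta$ be $n_y$ plus those of these links that are at vertices of $\mathrm{An}(y)$. The other links are known to sinks in $T\cap AS$. So the odd form $\eta$ is known to each of $y$, $T$ and $AS$. Replacing $y$ by $\eta$ makes $\tau$ hold and $\sigma$ fail. This proves (2b).

Using (R3), then (1) with (2b), then (R1), and finally (R3) with (2a), we obtain
$$\sigma\preceq(A_0,y\mid S)\preceq(A_0,y\mid ST)\preceq\bigl(A_0\cup(S\setminus T)\cup\{x\},\,y\mid T\bigr)\preceq\tau.$$

**Case 3: both $x$ and $y$ are sinks.** Now $\sigma=(x,y\mid S)$, and (N) also holds with $x$ and $y$ exchanged. A vertex of $S\setminus\mathrm{An}(T)$ would have a directed path to $x$ or $y$ that avoids $T$, contrary to (N). So $S\subseteq\mathrm{An}(T)$, and (N) gives:

- **(3a)** $S\setminus T\perp xy\mid T$.

Let $K_y$ be the component of $y$ in $M(Sy)-S$, and define $K_x$ likewise. Put $W_y=T\cap K_y$ and $W_x=T\setminus SW_y$. We claim:

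- **(3b)** $W_x\perp y\mid S$ and $W_y\perp xW_x\mid S$.

Suppose that $w\in T\cap K_y$ and $w'\in K_x$ are equal or d-connected given $S$. In the code on $V\setminus S$, some odd form $\zeta$ is known to both $w$ and $w'S$. By Lemma 3(b), $yS$ knows every entry of $w$, and $xS$ knows every entry of $w'$. Thus $\zeta=\eta+e=\xi+e'$, where $y$ knows $\eta$, $x$ knows $\xi$, and $S$ knows $e$ and $e'$.

The entries of $S$ are links at vertices of $\mathrm{An}(S)\subseteq\mathrm{An}(T)$. So $T$ knows $e$ and $e'$, and it knows $\zeta$ because $w\in T$. Replacing $x$ by $\xi$ and $y$ by $\eta$ makes $\tau$ hold and $\sigma$ fail.

Hence $T\cap K_y$ is disjoint from $K_x$ and d-separated from it given $S$. The same is true with $x$ and $y$ exchanged. Finally, a vertex of $T\setminus SK_xK_y$ lies in $\mathrm{An}(S)$, since otherwise a directed path would place it in $K_x$ or $K_y$. By (F1), it is d-separated from $K_y$ given $S$. With (F2), this proves (3b).

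Two applications of (1), followed by (R1) and (R3), give
$$\sigma\preceq(x,y\mid SW_x)\preceq(x,y\mid ST)\preceq\bigl(\{x\}\cup(S\setminus T),\,y\mid T\bigr)\preceq\tau.\qquad\square$$

### C.2 PROOF OF THEOREM 1: THE ALGORITHM

Trivial tests are accepted at once. For a nontrivial reduced instance, Step 3 gives conditions that are necessary for (b) and sufficient for (c). They are (1a) and (1b) in Case 1. In the other cases they are (3), its analogue if $x$ is a sink, and the two numbered conditions of the case. All can be checked in polynomial time. It remains to avoid branching over the choices in Lemma 1.

Put $Q=AB$. The reductions of Section C.1 act on $(G,\tau,Q,S)$ in a way that does not depend on how $Q$ is split. Each one deletes a sink or moves a sink from $S$ to $Q$. So after at most $2|V|$ steps, we either find that $\sigma$ is not implied or reach reduced data $(G^*,\tau^*,Q^*,S^*)$.

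Call $D\subseteq Q^*$ *good* if $\tau^*$ implies $(D,Q^*\setminus D\mid S^*)$. By Section C.1, $\sigma\preceq\tau$ if and only if the vertices that ever belong to $Q$ can be coloured red and blue so that:

1. $A$ is red and $B$ is blue;
2. each sink replaced in Step 1 has the colour of the parents that replace it;
3. the red part of $Q^*$ is good.

Good sets are closed under complement. They are also closed under intersection. Indeed, if $D$ and $D'$ are good, then given $S^*$ the set $D\cap D'$ is independent of $D\setminus D'$, and $D$ is independent of $Q^*\setminus D$. Hence the good sets are exactly the unions of the atoms of a Boolean algebra. Once the atoms are known, the colouring problem consists of equality constraints and prescribed colours, so computing connected components solves it.

To find the atoms, we list candidates such that the good candidates generate the algebra. Each candidate is tested by the conditions of Step 3. By the *blocks* of a set, we mean its connected components under pairwise d-connection given $S^*$.

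If $y$, say, is a sink, take the blocks of $Q^*-y$. By (3), a good set that avoids $y$ is a union of such blocks. Each of these blocks is good, since it is d-separated from the rest of that union.

In Case 1, the blocks of $Q^*$ are its nonempty intersections with the components of $M-S^*$, and they are good. Let $K_0$ be the component of $x$. By Case 1, a good set can split only the block $Q^*\cap K_0$. One of its two parts is then
$$\{q\in Q^*\cap K_0:\ \text{every path from $q$ to $y$ in } M-S^* \text{ contains } x\},$$
and this part is good by closure. So the blocks and this one set suffice. (If $x$ or $y$ lies in $S^*$, the blocks alone suffice.) □

### C.3 PROOF OF PROPOSITION 1

Write $W=W_XW_Y$, according to the vector that each component belongs to. If there is no other pair from $\mathcal D$, then $W_X\perp Y_j\mid\mathbf Z$ and $W_Y\perp X_i\mid\mathbf ZW_X$. Apply (1) twice.

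Otherwise, let $(X_k,Y_l)$ be another such pair. Join $X_i,X_k,Y_l,Y_j$ in this order through their latent parents, omitting repetitions. This walk has at least one collider, and all its colliders are sinks in $W$. Apply Lemma 2(i). □

### C.4 PROOF OF THEOREM 2

**A general construction.** Take *stations* $1,\dots,N$ and finitely many *messages*. Each message has one station as its *owner* and a different station as its *carrier*. We require that every station owns a message and that no two stations carry messages for each other. The DAG has the following vertices.

- For each message $i$, there are two roots, a signal $\ell_i$ and a key $\kappa_i$, with a common child $c_i$.
- For each station $g$, there is a chain $p_g\to q_g\to m_g$. The parents of $p_g$ are $\ell^g=(\ell_i:g\text{ owns }i)$ and $d^g=(c_i:g\text{ carries }i)$.
- For each $g<N$, there is a sink $s_g$ with parents $q_g$ and $\ell^{g+1}$.
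- There is a sink $a$ with parents $\ell^1$, and a sink $b$ with parent $q_N$.

The $c_i$ are independent in every Markov distribution. Let $\sigma$ be the test of $a$ against $b$ given all $c_i$, $m_g$ and $s_g$.

Let $g,h$ be stations such that the set $O$ of messages owned by $g$ and carried by $h$ is nonempty. Let $L\subseteq O$, and let $J$ be a set of messages carried by $g$. Define
$$\tau=(p_g,q_g\mid c_J,c_L,\kappa_{O\setminus L},m_h),\qquad \mathrm{gain}=I(d^g;m_g\mid c_J),\qquad \mathrm{loss}=I(c_O;m_h\mid c_L).$$

**Lemma 4.** *(a) Every Markov distribution satisfies $\mathrm{gain}\le I(\tau)$ and*
$$I(\sigma)+\mathrm{gain}\le I(\tau)+\mathrm{loss}. \tag{4}$$

*(b) Prescribe a length for each message, and for each station a channel with finite output from the bit strings that it carries. There is a finite-valued Markov distribution in which the $c_i$ are uniform strings of these lengths, each $m_g$ is the output of its channel, and (4) is an equality for every such $\tau$.*

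*Proof.* Write $\ell,d,p,q$ for $\ell^g,d^g,p_g,q_g$. Put $\kappa=\kappa_{O\setminus L}$ and $W=(c_L,\kappa,m_h)$. The vertex $m_h$ is a function of $c_O$, the other $c_i$ carried by $h$, the signals $\ell^h$, and fresh noise. Neither $g$ nor $h$ owns a message carried by $g$. Tracing the independent roots and noises therefore gives
$$d\perp\!\!\!\perp(\ell,W),\qquad \kappa\perp\!\!\!\perp(\ell,q,d,c_L),\qquad m_h\perp\!\!\!\perp(\ell,q,d,\kappa)\mid c_O. \tag{5}$$

*(a)* Let $R$ consist of all $c_i$ and all $m_e$. Let $\Gamma_e$ consist of $p_e$, $q_e$ and the signals and keys of the messages owned by station $e$. By (F1), the sets $\Gamma_e$ are mutually d-separated given $R$.

The parents of $a$ and of $s_e$ for $e<g$ lie in $\Gamma_1\cdots\Gamma_{g-1}\ell$. The parents of $b$ and of $s_e$ for $e\ge g$ lie in $q\Gamma_{g+1}\cdots\Gamma_N$. Hence (R1) and (R3) give $I(\sigma)\le I(\ell;q\mid R)$.

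The only parent of $m_g$ is $q$. Given $\ell$ and $d$, the vertex $q$ is independent of $R-m_g$. So (R1) and (R3) also give $I(\ell;q\mid R)\le I(\ell;q\mid d,c_L)$. By (5),
$$\begin{aligned}
I(\sigma)&\le I(\ell;q\mid d,c_L,\kappa)\\
&\le I(\ell;q\mid d,W)+I(m_h;q\mid d,c_L,\kappa)\\
&\le I(\ell;q\mid d,W)+\mathrm{loss}.
\end{aligned}$$
On the other hand, $p$ is the only parent of $q$, and $W$ is independent of $d$. Hence
$$I(\tau)\ge I(d,\ell;q\mid c_J,W)=I(d;q\mid c_J,W)+I(\ell;q\mid d,W)\ge\mathrm{gain}+I(\ell;q\mid d,W).$$
The two displays prove (a).

*(b)* Let the signals and keys be uniform bit strings, with each key of the prescribed length. Choose each signal at least as long as its key, in such a way that every $\ell^g$ has the same total length $\Lambda$. Let $c_i$ be $\kappa_i$ plus the initial segment of $\ell_i$ of the same length. Set
$$p_g=(\ell^g,d^g),\quad q_g=(\ell^g,\mu_g),\quad m_g=\mu_g,\quad s_g=\ell^g+\ell^{g+1},\quad a=\ell^1,\quad b=\ell^N.$$
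Here $\mu_g$ is drawn at $q_g$ by applying the prescribed channel to $d^g$.

The set $R$ is independent of the signals, so $I(\sigma)=\Lambda$. The pair $(d,\mu_g)$ is independent of $(\ell,W)$, so $I(\tau)=\mathrm{gain}+H(\ell\mid W)$. Finally, $(\ell,\kappa)$ determines $c_{O\setminus L}$, and $\kappa$ is independent of $(c_O,m_h)$. With (5), this yields
$$I(\ell;W)=I(\ell;m_h\mid c_L,\kappa)=I(c_O;m_h\mid c_L,\kappa)=\mathrm{loss}.$$
Thus $I(\tau)=\Lambda+\mathrm{gain}-\mathrm{loss}$. □

**The instance.** Take stations $\mathsf A,\mathsf B_1,\dots,\mathsf B_k,\mathsf C,\mathsf D$, numbered in any order. We name the messages by their vertices $c_i$, and $t$ ranges over $1,\dots,k$.

| Message | Owner | Carrier |
|---|---|---|
| $c_0,c_1,\dots,c_n$ | $\mathsf D$ | $\mathsf A$ |
| $\alpha_t$ | $\mathsf A$ | $\mathsf B_t$ |
| $\beta_t$ | $\mathsf B_t$ | $\mathsf C$ |
| $\gamma_t$ | $\mathsf C$ | $\mathsf D$ |

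Write $c=(c_0,\dots,c_n)$ and $f(K)=I(c;m_{\mathsf A}\mid c_K)$. The $3k+1$ tests are as follows.

| $g$ | $h$ | $J$ | $L$ | Gain | Loss |
|---|---|---|---|---|---|
| $\mathsf A$ | $\mathsf B_t$ | $P_t$ | $\emptyset$ | $f(P_t)$ | $I(\alpha_t;m_{\mathsf B_t})$ |
| $\mathsf B_t$ | $\mathsf C$ | $\emptyset$ | $\emptyset$ | $I(\alpha_t;m_{\mathsf B_t})$ | $I(\beta_t;m_{\mathsf C})$ |
| $\mathsf C$ | $\mathsf D$ | $\emptyset$ | $\emptyset$ | $I(\beta;m_{\mathsf C})$ | $I(\gamma;m_{\mathsf D})$ |
| $\mathsf D$ | $\mathsf A$ | $\gamma_{-t}$ | $N_t$ | $I(\gamma_t;m_{\mathsf D}\mid\gamma_{-t})$ | $f(N_t)$ |

For the last assertion of the theorem, let $\mathbf Y$ consist of $b$ and the $q_g$, and let $\mathbf X$ consist of all other vertices that occur in a test.

For finite-valued variables, independence of the $c_i$ gives
$$f(K)=\sum_{i\notin K}H(c_i)-H(c\mid m_{\mathsf A})+H(c_K\mid m_{\mathsf A}).$$
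Since (2) is balanced and has $k$ terms on each side,
$$\sum_tf(P_t)-\sum_tf(N_t)=\sum_tH(c_{P_t}\mid m_{\mathsf A})-\sum_tH(c_{N_t}\mid m_{\mathsf A}). \tag{6}$$

**Part (a).** Let (2) be valid. Applying it conditionally on each value of $m_{\mathsf A}$ and using (6) gives
$$\sum_tf(P_t)\ge\sum_tf(N_t) \tag{7}$$
for finite-valued variables. In general, independence gives $f(K)=I(c_{K^c};m_{\mathsf A},c_K)$. Quantizing each variable separately preserves independence. Hence (F4) extends (7) to every Markov distribution, with values in $[0,\infty]$.

Suppose that $I(\tau_j)<I(\sigma)$ for all $j$. By Lemma 4(a), every gain is finite and strictly smaller than the corresponding loss. Moreover, independent variables $u_t$ satisfy
$$I(u_t;m)\le I(u_t;m\mid u_{<t})\le I(u_t;m\mid u_{-t})$$
for any $m$, and the middle terms sum to $I(u;m)$. Therefore
$$\begin{aligned}
\sum_tf(P_t)&<\sum_tI(\alpha_t;m_{\mathsf B_t})<\sum_tI(\beta_t;m_{\mathsf C})\le I(\beta;m_{\mathsf C})\\
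&<I(\gamma;m_{\mathsf D})\le\sum_tI(\gamma_t;m_{\mathsf D}\mid\gamma_{-t})<\sum_tf(N_t).
\end{aligned}$$
This contradicts (7).

**Part (b).** Let $v_1,\dots,v_n$ violate (2). Encode them as bit strings, and let $v_0$ be the constant bit zero. Let the channel at $\mathsf A$ output $(c_i+v_i)_{i=0}^n$, with $v$ independent of $c$. This padding device is familiar from the reduction of network coding to index coding [Effros et al., 2015].

The output is uniform and independent of $v$, so $H(c_K\mid m_{\mathsf A})=H(v_K)$. By (6), $\sum_tf(P_t)<\sum_tf(N_t)$. The output also reveals $c_0$, so every $f(N_t)$ is positive. We can therefore choose positive numbers with
$$f(P_t)<r_t<r_t',\qquad\sum_tr_t'<\sum_tr_t'',\qquad r_t''<f(N_t).$$
Give the remaining messages sufficiently large lengths. Send $\alpha_t,\beta_t,\gamma_t$ through independent erasure channels whose mutual informations are $r_t,r_t',r_t''$, respectively. Every gain in the table is then strictly smaller than its loss. By Lemma 4(b), $I(\tau_j)<I(\sigma)$ for all $j$.

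**Part (c).** Fix one of the tests. Let the channel at $g$ be constant and the channel at $h$ be the identity, with all messages of positive length. The gain is zero, and the loss is positive because $L\ne O$. Lemma 4(b) gives $I(\tau_j)<I(\sigma)$. □
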